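# A short proof of the multiplier rule for Henig proper solutions in convex set optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Huerga, Jiménez and Novo characterized the weak Henig proper solutions of a cone-constrained convex set optimization problem on $\mathbb R^n$ by a Lagrange multiplier rule with at most $n+1$ coderivatives of the objective map. We give a short, self-contained proof of their theorem. Helly's theorem selects $n+1$ points of the value at the solution, and a separation argument then provides all the multipliers. The proof needs cone-convex maps with nonempty values, a convex constraint set, the Slater condition and compactness of the objective value at the point under study. The continuity hypotheses and the other compactness hypotheses of the original statement are not needed.

**Keywords** Set optimization · Henig proper efficiency · Lagrange multipliers · Coderivative · Helly's theorem

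**Mathematics Subject Classification (2020)** 49J53 · 52A35 · 90C29

## 1 Introduction

Proper efficiency in the sense of Henig [9] asks a point to remain efficient when the ordering cone is slightly enlarged. Huerga, Jiménez and Novo [12] carried this idea over to the set criterion of Kuroiwa [15], in which the values of a set-valued map are compared as whole sets. Their main result [12, Theorem 4.2] is a necessary and sufficient multiplier rule for the weak Henig proper solutions of a convex problem with decision space $\mathbb R^n$.

The only proof of this theorem that we know is the original one. It applies to a dilating cone an earlier multiplier rule for weak minimal solutions [11, Theorem 6], and that rule carries the difficulty. According to the account in [12], the method is scalarization by the oriented distance. Moreover, the earlier rule is needed under weaker continuity hypotheses than the published ones, so its proof has to be modified by means of a closedness lemma from [13] (see [12, Remark 4.2]). Related necessary conditions for Lipschitzian maps are given in [1,5].

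Here we start from the definitions. Minimality of $x_0$ means that no feasible value $F(x)$ strictly dominates every point of the compact set $F(x_0)$. By Helly's theorem, there are $n+1$ points of $F(x_0)$ that already cannot be dominated together. This is an inconsistent finite convex system, which can be treated as in the usual proof of the Karush–Kuhn–Tucker theorem. Thus there is no nonlinear scalarizing function to study or to subdifferentiate, and no graph has to be closed. Only three textbook results are quoted: the separation theorem, Helly's theorem for finite families, and the optimality condition for a finite sum of real-valued convex functions. The same argument also proves [11, Theorem 6].

The ingredients have earlier sources. Helly-type theorems for compactly indexed families, and their use to reduce infinitely many convex constraints to finitely many, go back to Klee [14], Levin [16], Ben-Tal, Rosinger and Ben-Israel [2] and Borwein [3]. Lemma 3.1 is a version of this principle. In set optimization, the closest work is that of Eichfelder, Quintana and Rocktäschel [7, Section 4]. For a class of maps with convex graph and compact values between finite dimensional spaces, they show by means of coderivatives that finitely many points of a value suffice to certify weak minimality. We argue in the opposite order, proving the finite reduction directly and deducing the coderivative rule from it. Separation in the image space and linear scalarization of the values are standard in set-valued duality (see, for instance, [6,8]).

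Section 2 contains the notation, the quoted results and two elementary lemmas. Section 3 gives the reduction to $n+1$ points. The multiplier rule is proved and illustrated in Section 4, and Section 5 concludes.

## 2 Preliminaries and basic results

Let $X=\mathbb R^n$ and let $Y,Z$ be real normed spaces. The open and closed unit balls of $Y$ are $\mathbb B$ and $\bar{\mathbb B}$. A set is solid if it has nonempty interior. For a convex cone $D$, we write $D^+$ for the set of continuous linear functionals that are nonnegative on $D$. If $D$ is solid, then $D+\operatorname{int}D=\operatorname{int}D$, $0\in\operatorname{cl}\operatorname{int}D$, and each nonzero element of $D^+$ is positive on $\operatorname{int}D$.

We use the following classical results.

**(S)** *Separation* [19, Theorem 3.4(a)]. If $A$ and $B$ are disjoint nonempty convex subsets of a real normed space and $A$ is open, then there is a continuous linear functional $\ell$ with $\ell(a)>\ell(b)$ for all $a\in A$, $b\in B$.

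**(H)** *Helly's theorem* [18, Theorem 21.6]. A finite family of convex subsets of $\mathbb R^n$ has a common point if any $n+1$ or fewer of its members have one.

**(R)** *Sum rule* [18, Theorems 23.8 and 27.4]. If $\varphi_1,\dots,\varphi_m:\mathbb R^n\to\mathbb R$ are convex and $x_0$ minimizes their sum over a convex set $Q$, then $0\in\sum_{i=1}^m\partial\varphi_i(x_0)+N(Q,x_0)$.

Here $\partial$ and $N$ are the subdifferential and the normal cone of convex analysis.

### 2.1 Dilating cones and proper efficiency for sets

Let $K\subset Y$ be a proper pointed closed convex cone with a base $\Theta$. That is, $\Theta$ is convex, $K=\operatorname{cone}\Theta$ and $\delta:=\inf_{\theta\in\Theta}\|\theta\|>0$. For $\eta\in(0,\delta)$, the Henig dilating cone [4,9]
$$K_\eta:=\operatorname{cl}\operatorname{cone}(\Theta+\eta\bar{\mathbb B})$$
is a solid convex cone that contains $K$. We put
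$$K^\Delta(\Theta):=\{y^*\in Y^*:\inf\nolimits_\Theta y^*>0\}.$$
These functionals are positive on $K\setminus\{0\}$, so this is the set denoted in the same way in [12].

A point $b$ of a set $A\subset Y$ is Henig proper efficient, written $b\in\operatorname{He}(A,\Theta)$, if $(A-b)\cap(-K_\eta)=\{0\}$ for some $\eta\in(0,\delta)$. The next facts are well known (for part (i), see [17, Lemma 5.1]).

**Lemma 2.1** *(i) For $\eta\in(0,\delta)$, one has $y^*\in K_\eta^+$ if and only if $\inf_\Theta y^*\ge\eta\|y^*\|$. Moreover, $\emptyset\ne K_\eta^+\setminus\{0\}\subset K^\Delta(\Theta)$.*

*(ii) If $b$ minimizes some $y^*\in K^\Delta(\Theta)$ over $A\subset Y$, then $b\in\operatorname{He}(A,\Theta)$.*

*Proof* (i) The infimum of $y^*$ over $\Theta+\eta\bar{\mathbb B}$ is $\inf_\Theta y^*-\eta\|y^*\|$, which gives the equivalence and the inclusion. Separating $\Theta$ from $\delta\mathbb B$ yields $y^*\neq0$ with $\inf_\Theta y^*\ge\delta\|y^*\|$, so $K_\eta^+\neq\{0\}$.

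(ii) Choose $\eta\in(0,\delta)$ with $\gamma:=\inf_\Theta y^*-\eta\|y^*\|>0$. Let $a\in A$ satisfy $k:=b-a\in K_\eta$, and write $k=\lim_j t_j(\theta_j+\eta u_j)$ with $t_j\ge0$, $\theta_j\in\Theta$, $u_j\in\bar{\mathbb B}$. Then $\gamma\limsup_j t_j\le\langle y^*,k\rangle\le0$. Hence $t_j\to0$ and $k=\lim_j t_j\theta_j\in K$. As $y^*$ is positive on $K\setminus\{0\}$, we get $k=0$. ∎

### 2.2 Solutions and coderivatives for set-valued maps

Let $F:X\rightrightarrows Y$ and $x_0\in S\subset X$.

**Definition 2.1** ([12, Definitions 2.3 and 3.1]) (i) Given a solid convex cone $D\subset Y$, the point $x_0$ is a weak minimal solution, written $x_0\in\operatorname{wMin}_l(F,S,D)$, if
$$x\in S,\ F(x_0)\subset F(x)+\operatorname{int}D\ \Longrightarrow\ F(x)\subset F(x_0)+\operatorname{int}D.$$

(ii) It is a weak Henig proper solution, written $x_0\in\operatorname{wHe}_l(F,S,\Theta)$, if $x_0\in\operatorname{wMin}_l(F,S,K_\eta)$ for some $\eta\in(0,\delta)$.

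The map $F$ is $K$-convex if
$$\lambda F(x)+(1-\lambda)F(x')\subset F(\lambda x+(1-\lambda)x')+K\qquad\forall x,x'\in X,\ \lambda\in[0,1].$$
In that case the map $F+E$ has a convex graph for every convex set $E$ with $E+K\subset E$, in particular for $E=K$ and $E=\operatorname{int}K_\eta$.

For $b\in F(x_0)$, the coderivative $D^*(F+K)(x_0,b)(y^*)$ is the set of all $x^*\in X^*$ with $(x^*,-y^*)\in N(\operatorname{gr}(F+K),(x_0,b))$. When $y^*\in K^+$, this condition says exactly that
$$\langle x^*,x-x_0\rangle\le\langle y^*,y-b\rangle\qquad\forall x\in X,\ y\in F(x).\tag{1}$$

**Lemma 2.2** *Let $F$ be $K$-convex with nonempty values, and let $b$ minimize $y^*\in K^+$ over $F(x_0)$. Then*
$$\varphi(x):=\inf_{y\in F(x)}\langle y^*,y-b\rangle$$
*is a real-valued convex function on $X$, $\varphi(x_0)=0$ and $\partial\varphi(x_0)=D^*(F+K)(x_0,b)(y^*)$.*

*Proof* Clearly $\varphi<+\infty$ and $\varphi(x_0)=0$. For $y\in F(x)$, $y'\in F(x')$ and $\lambda\in[0,1]$, $K$-convexity gives
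$$\varphi(\lambda x+(1-\lambda)x')\le\lambda\langle y^*,y-b\rangle+(1-\lambda)\langle y^*,y'-b\rangle.$$
With $\lambda=1/2$, $x'=2x_0-x$ and $y'$ fixed, this shows that $\varphi(x)>-\infty$. Taking infima over $y$ and $y'$ shows that $\varphi$ is convex. The last assertion restates (1). ∎

Formula (1) and Lemma 2.2 use only that $K$ is a convex cone, so they also apply to the constraint map in Section 4.

## 3 Reduction to $n+1$ points

The following lemma is the source of the bound $n+1$.

**Lemma 3.1** *Let $S\subset\mathbb R^n$, let $B$ be a nonempty compact subset of a topological space, and let $W(x)$, $x\in S$, be open subsets of that space. Suppose that $\{x\in S:b\in W(x)\}$ is convex for each $b\in B$. If any $n+1$ points of $B$, not necessarily distinct, lie in a common set $W(x)$, then $B\subset W(\bar x)$ for some $\bar x\in S$.*

*Proof* The open sets $W(x)^{n+1}$, $x\in S$, cover the compact set $B^{n+1}$. Choose a finite subcover, indexed by $T\subset S$, and put
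$$P_b:=\operatorname{conv}\{x\in T:b\in W(x)\},\qquad b\in B.$$
As $T$ is finite, there are only finitely many distinct sets $P_b$. By the choice of $T$, any $n+1$ of them have a common point. So (H) gives a point $\bar x$ that lies in all of them. By the convexity hypothesis, $P_b\subset\{x\in S:b\in W(x)\}$. Hence $\bar x\in S$ and $b\in W(\bar x)$ for every $b\in B$. ∎

We now apply it to weak minimal solutions. The first step of the next proof is the observation in [10, Lemma 2.6].

**Proposition 3.1** *Let $S$ be convex, $F$ be $K$-convex, $F(x_0)$ be nonempty and compact, and $\eta\in(0,\delta)$. If $x_0\in\operatorname{wMin}_l(F,S,K_\eta)$, then there are $b_1,\dots,b_{n+1}\in F(x_0)$ such that*
$$\{b_1,\dots,b_{n+1}\}\not\subset F(x)+\operatorname{int}K_\eta\qquad\forall x\in S.\tag{2}$$

*Proof* Put $W(x):=F(x)+\operatorname{int}K_\eta$. If $F(x_0)\subset W(x)$ for some $x\in S$, then $F(x)\subset W(x_0)$ by minimality, and so $F(x_0)\subset F(x_0)+\operatorname{int}K_\eta$. This is impossible: a functional in $K_\eta^+\setminus\{0\}$, which exists by Lemma 2.1(i), attains its minimum on $F(x_0)$ and is positive on $\operatorname{int}K_\eta$.

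Thus no $W(x)$ with $x\in S$ contains $F(x_0)$. Since $W$ has open values and a convex graph, (2) follows from Lemma 3.1 with $B=F(x_0)$. ∎

## 4 Lagrange multipliers for weak Henig proper solutions

Let $C\subset Z$ be a solid closed convex cone, $G:X\rightrightarrows Z$ and $Q\subset X=\mathbb R^n$. Consider the problem
$$\text{Minimize }F(x)\quad\text{subject to}\quad x\in S:=\{x\in Q:G(x)\cap(-C)\ne\emptyset\}.\tag{CSOP}$$

**Theorem 4.1** *Let $x_0\in S$, and assume that*

*(i) $F$ is $K$-convex with nonempty values and $F(x_0)$ is compact,*

*(ii) $G$ is $C$-convex with nonempty values,*

*(iii) $Q$ is convex,*

*(iv) $G(x_1)\cap(-\operatorname{int}C)\neq\emptyset$ for some $x_1\in Q$ (Slater condition).*

*Then $x_0\in\operatorname{wHe}_l(F,S,\Theta)$ if and only if there are $r\in\{1,\dots,n+1\}$, $\mu\ge0$, $z_0\in G(x_0)\cap(-C)$, $z^*\in C^+$ and*
$$b_i\in\operatorname{He}(F(x_0),\Theta),\qquad y_i^*\in K^\Delta(\Theta),\qquad i=1,\dots,r,$$
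*such that $\langle z^*,z_0\rangle=0$,*
$$0\in\sum_{i=1}^rD^*(F+K)(x_0,b_i)(y_i^*)+\mu D^*(G+C)(x_0,z_0)(z^*)+N(Q,x_0),\tag{3}$$
*and $\mu=0$ if $G(x_0)\cap(-\operatorname{int}C)\neq\emptyset$.*

*Proof* ($\Rightarrow$) Let $x_0\in\operatorname{wMin}_l(F,S,K_\eta)$. The set $S=\{x\in Q:0\in G(x)+C\}$ is convex, so Proposition 3.1 gives $b_1,\dots,b_{n+1}\in F(x_0)$ satisfying (2).

*Separation.* Consider the subset of $Y^{n+1}\times Z$ given by
$$A:=\bigcup_{x\in Q}\Big(\prod_{i=1}^{n+1}\big(F(x)-b_i+\operatorname{int}K_\eta\big)\Big)\times\big(G(x)+\operatorname{int}C\big).$$
It is nonempty and open. It is convex because $Q$ and the graphs of $F+\operatorname{int}K_\eta$ and $G+\operatorname{int}C$ are convex. By (2), $0\notin A$. So (S) gives a functional $(y_1^*,\dots,y_{n+1}^*,z^*)$ that is positive on $A$.

As $A$ is stable under addition of the cone $K_\eta^{n+1}\times C$, we have $y_i^*\in K_\eta^+$ and $z^*\in C^+$. By (iv), $A$ contains a point whose last component is $0$, so the $y_i^*$ are not all zero. Renumber so that the nonzero ones are $y_1^*,\dots,y_r^*$. They belong to $K^\Delta(\Theta)$ by Lemma 2.1(i). Since the functional is nonnegative on $\operatorname{cl}A$,
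$$\sum_{i=1}^r\langle y_i^*,y_i-b_i\rangle+\langle z^*,z\rangle\ge0\qquad\forall x\in Q,\ y_1,\dots,y_r\in F(x),\ z\in G(x).\tag{4}$$

*Evaluation at $x_0$.* Fix any $z_0\in G(x_0)\cap(-C)$ and take $x=x_0$ in (4). The choice $y_i=b_i$ for all $i$ shows that $z^*$ is nonnegative on $G(x_0)$. As $z^*\in C^+$, it follows that $\langle z^*,z_0\rangle=0$, that $z_0$ minimizes $z^*$ over $G(x_0)$, and that $z^*=0$ if $G(x_0)$ meets $-\operatorname{int}C$. The choice $z=z_0$ and $y_j=b_j$ for $j\neq i$ shows that $b_i$ minimizes $y_i^*$ over $F(x_0)$. Hence $b_i\in\operatorname{He}(F(x_0),\Theta)$ for $i=1,\dots,r$, by Lemma 2.1(ii).

*Sum rule.* By Lemma 2.2, the functions
$$\varphi_i(x):=\inf_{y\in F(x)}\langle y_i^*,y-b_i\rangle\quad(i=1,\dots,r),\qquad\psi(x):=\inf_{z\in G(x)}\langle z^*,z-z_0\rangle$$
are real-valued and convex and vanish at $x_0$, where their subdifferentials are the coderivatives in (3). By (4), their sum is nonnegative on $Q$, so $x_0$ minimizes it over $Q$. Now (R) gives (3) with $\mu=1$. If $G(x_0)$ meets $-\operatorname{int}C$, then $z^*=0$ and $\partial\psi(x_0)=\{0\}$, so (3) also holds with $\mu=0$.

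($\Leftarrow$) By Lemma 2.1(i), all the $y_i^*$ belong to $K_\eta^+\setminus\{0\}$ for some small $\eta\in(0,\delta)$. Suppose that $F(x_0)\subset F(x)+\operatorname{int}K_\eta$ for some $x\in S$. Choose $z\in G(x)\cap(-C)$ and $y_i\in F(x)$ with $b_i-y_i\in\operatorname{int}K_\eta$. Write (3) as $0=\sum_{i=1}^r x_i^*+\mu u^*+v^*$, where $x_i^*$ and $u^*$ lie in the respective coderivatives and $v^*\in N(Q,x_0)$. Applying this identity to $x-x_0$ and using (1) and $\langle z^*,z_0\rangle=0$, we obtain
$$0\le\sum_{i=1}^r\langle y_i^*,y_i-b_i\rangle+\mu\langle z^*,z\rangle<0.$$
So no such $x$ exists, and $x_0\in\operatorname{wMin}_l(F,S,K_\eta)\subset\operatorname{wHe}_l(F,S,\Theta)$. ∎

**Remark 4.1** Theorem 4.1 contains [12, Theorem 4.2], which has the same conclusion. That statement assumes in addition that $\Theta$ is closed, that $G(x_0)$ is compact, and that $F$ and $G$ are cone-Hausdorff upper continuous with cone-compact values. Cone-compact sets are nonempty by the definition in [12, Section 2], so our requirement of nonempty values is already part of those hypotheses.

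**Remark 4.2** If $K$ is solid, the proofs of Proposition 3.1 and Theorem 4.1 can be read with $K$ in place of $K_\eta$. No base is then needed. Lemma 2.1 is replaced by two immediate facts: $K^+\ne\{0\}$, and a minimizer $b$ of a functional in $K^+\setminus\{0\}$ over $F(x_0)$ is weak efficient, that is, $(F(x_0)-b)\cap(-\operatorname{int}K)=\emptyset$. Under (i)–(iv), this characterizes $x_0\in\operatorname{wMin}_l(F,S,K)$ by the same rule, with $y_i^*\in K^+\setminus\{0\}$ and $b_i$ weak efficient in $F(x_0)$. We thus recover [11, Theorem 6] in the form stated in [12, Theorem 4.1].

We close the section with the problem of [12, Example 4.1]. There the multiplier rule is used for $t<0$, and the points $t\ge0$ are excluded by separate arguments. Lemma 2.2 lets us treat all points at once.

**Example 4.1** Let $X=Q=\mathbb R$, let $Y=\mathbb R^2$ be Euclidean, $K=\mathbb R^2_+$, $\Theta=\{y\in K:y_1+y_2=1\}$ and $F(x)=(x,x^2)+\bar{\mathbb B}$. To have no constraint, take $Z=\mathbb R$, $C=\mathbb R_+$ and $G\equiv\{-1\}$.

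The set $K^\Delta(\Theta)$ consists of the vectors $y^*=(\alpha,\beta)$ with $\alpha,\beta>0$. By (1), $D^*(F+K)(t,b)(y^*)$ is empty unless $b$ minimizes $y^*$ over $F(t)$. For that $b$, which belongs to $\operatorname{He}(F(t),\Theta)$, the function in Lemma 2.2 is $\varphi(x)=\alpha(x-t)+\beta(x^2-t^2)$, so the coderivative is $\{\alpha+2\beta t\}$. Hence (3) reads $\sum_i\alpha_i+2t\sum_i\beta_i=0$, which has a solution with positive $\alpha_i,\beta_i$ exactly when $t<0$. Thus the weak Henig proper solutions are the negative numbers.

## 5 Conclusions

The multiplier rule of Huerga, Jiménez and Novo follows from a Helly-type reduction to $n+1$ points and the classical separation argument for finite convex systems. The proof also shows the role of each hypothesis. Compactness of $F(x_0)$ serves only for the reduction, the Slater condition ensures that some multiplier of the objective is nonzero, and nonemptiness of the values makes the scalar functions in the sum rule finite. No continuity of $F$ or $G$ has to be assumed.

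## References

1. Amahroq, T., Oussarhan, A.: Lagrange multiplier rules for weakly minimal solutions of compact-valued set optimization problems. Asia-Pac. J. Oper. Res. 36, no. 4 (2019)
2. Ben-Tal, A., Rosinger, E.E., Ben-Israel, A.: A Helly-type theorem and semi-infinite programming. In: Constructive Approaches to Mathematical Models, pp. 127–135. Academic Press, New York (1979)
3. Borwein, J.M.: Direct theorems in semi-infinite convex programming. Math. Program. 21, 301–318 (1981)
4. Borwein, J.M., Zhuang, D.: Super efficiency in vector optimization. Trans. Amer. Math. Soc. 338, 105–122 (1993)
5. Bouza, G., Quintana, E., Tammer, C., Tuan, V.A.: The Fermat rule for set optimization problems with Lipschitzian set-valued mappings. arXiv:2107.12084
6. Corley, H.W.: Existence and Lagrangian duality for maximizations of set-valued functions. J. Optim. Theory Appl. 54, no. 3, 489–501 (1987)
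7. Eichfelder, G., Quintana, E., Rocktäschel, S.: A vectorization scheme for nonconvex set optimization problems. SIAM J. Optim. 32, no. 2, 1184–1209 (2022). arXiv:2107.12274
8. Hamel, A.H., Löhne, A.: Lagrange duality in set optimization. J. Optim. Theory Appl. 161, 368–397 (2014). arXiv:1207.4433
9. Henig, M.I.: Proper efficiency with respect to cones. J. Optim. Theory Appl. 36, no. 3, 387–407 (1982)
10. Hernández, E., Rodríguez-Marín, L.: Nonconvex scalarization in set optimization with set-valued maps. J. Math. Anal. Appl. 325, no. 1, 1–18 (2007)
11. Huerga, L., Jiménez, B., Novo, V.: Lagrange multipliers in convex set optimization with the set and vector criteria. Vietnam J. Math. 48, no. 2, 345–362 (2020)
12. Huerga, L., Jiménez, B., Novo, V.: New notions of proper efficiency in set optimization with the set criterion. J. Optim. Theory Appl. (2022). doi:10.1007/s10957-022-02088-x
13. Huerga, L., Jiménez, B., Novo, V., Vílchez, A.: Six set scalarizations based on the oriented distance: continuity, convexity and application to convex set optimization. Math. Methods Oper. Res. 93, no. 2, 413–436 (2021)
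14. Klee, V.L.: The critical set of a convex body. Amer. J. Math. 75, 178–188 (1953)
15. Kuroiwa, D.: The natural criteria in set-valued optimization. Surikaisekikenkyusho Kokyuroku 1031, 85–90 (1998)
16. Levin, V.L.: Application of E. Helly's theorem to convex programming, problems of best approximation and related questions. Math. USSR-Sb. 8, 235–247 (1969)
17. Ma, B.C., Gong, X.H.: Optimality conditions for vector equilibrium problems in normed spaces. Optimization 60, no. 12, 1441–1455 (2011)
18. Rockafellar, R.T.: Convex Analysis. Princeton University Press, Princeton (1970)
19. Rudin, W.: Functional Analysis. 2nd Edition. McGraw-Hill, New York (1991)
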